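# Rectify and Fall Back: Tight Round Complexity of Constraint Rectification in Multi-Objective MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal methods for safe reinforcement learning act on a constraint only after it is violated. We determine how many rounds this takes when cost limits may be tiny and objectives may have very different scales, so that accuracy must be relative. We assume a finite MDP with known dynamics and rewards, attainable reward targets, and exact reports of all violated constraints.

Suppose there are $p$ constraints with limits at least $c$, and a known fallback policy costs at most $\kappa$ times each limit from every state. At constant accuracy and effective horizon $\log_2(1/c)$, the worst-case number of rounds is
$$\widetilde\Theta\big(\min\{p,\ 1+\kappa,\ c^{-1/2}\}\big).$$
The number and scale of the objectives enter only through logarithms.

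The method attaining this bound uses unrestricted planning, so we also give two methods that use one dynamic-programming pass per round. With a zero-cost fallback, the first finds an exactly safe policy within a factor $1-\epsilon$ of every target. Its number of passes is polynomial in the horizon and $1/\epsilon$, independent of the number of states, and polylogarithmic in all other parameters. The second needs no fallback and attains the optimal $c^{-1/2}$ dependence, with additive accuracy for the objectives.

## 1 Introduction

Constrained multi-objective reinforcement learning (CMORL) seeks one policy that serves several objectives and respects several cost limits. Gu et al. [1] identify two obstacles: a large objective can drown out a small one, and safety limits are stringent. Their algorithm, CR-MOPO, improves the objectives while all constraints hold and otherwise rectifies one violated constraint.

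Their guarantee is additive, with error of order $\sqrt{|\mathcal S||\mathcal A|/T}$ after $T$ iterations. It gives no protection to an objective whose entire value is below that error. It becomes meaningful for a cost limit $c$ only when $T$ is of order $c^{-2}$. A system may have a separate constraint for each of many hazards, each with a limit such as $10^{-9}$. Every objective and constraint must then be met on its own scale. This leads to our question:

> **How many rounds of rectification are needed to be safe and balanced in relative terms?**

The answer depends on how well the agent can recover. Flow can be withdrawn from a doubtful action, but the agent must still do something in that state. If a cheap fallback can take over, very few rounds suffice. If not, random transitions can force the constraints to surface one at a time.

We work with a known finite model, attainable targets and exact violation reports. Our contributions are the following.

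1. We prove upper and lower bounds on the number of rounds. They match up to logarithms at constant accuracy and logarithmic horizon. The lower bound covers every violation-driven method, even one that is warned long before a limit is reached.
2. Given a zero-cost fallback, we solve CMORL with a number of dynamic-programming passes that is polylogarithmic in the number and scale of all objectives and constraints. To our knowledge, this is the first such bound for stochastic dynamics.
3. Without a fallback, we give a policy optimization method whose iteration count grows as $c^{-1/2}$, up to logarithms. Its accuracy is relative for constraints and additive for objectives. The guarantees of [1] and [4] give $c^{-2}$ and $c^{-1}$.

## 2 Related Work

**Safe and Multi-Objective Reinforcement Learning.** CRPO [2], CR-MOPO [1] and primal-dual natural policy gradient (NPG) [3] have additive error $O(T^{-1/2})$. Anchor-changing NPG achieves $\widetilde O(1/T)$ [4]. Recent work addresses safety during learning [5] and last-iterate convergence [6], also with additive accuracy. Cutting planes give logarithmic dependence on accuracy at a cost polynomial in the number of constraints [7]. Our results therefore matter most when there are many constraints or objectives. Null actions and backup policies are established modeling devices [8, 9].

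**Packing and Covering.** Explicit linear programs with nonnegative coefficients can be solved to relative accuracy in polylogarithmically many parallel iterations [10, 11, 12]. Related results hold for flows along short paths [13]. These results do not cover the occupancy polytope of a stochastic MDP, whose conservation equations have both signs. Gutoski and Wu [15] handle sequential strategies in parallel, with polynomial dependence on the width, that is, the scale of the payoffs. Klein and Young [16] prove lower bounds when the feasible set is hidden behind an optimization oracle. Here the dynamics are known and the constraints are hidden.

**Techniques.** We use totally corrective entropic projections [18], shifted entropy [25], iterative reweighting [19], power-mean backups [20], multiplicative weights [17] and optimistic updates [21]. Windows with nearly constant prices appear in [11, 14], and acceleration for explicit packing problems in [26]. Our lower bound combines the bisection of refereed games [22] with a sequentially revealed secret, as in [23]. The main new tools are Lemma A.2, which bounds the disturbance of every objective simultaneously, and Lemma A.3, which extracts a flow that persists while prices change.

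## 3 Preliminaries and Problem Formulation

### 3.1 CMORL with Relative Accuracy

Consider a finite MDP $(\mathcal S,\mathcal A,P,\rho,\gamma)$ with $|\mathcal A|\ge2$ and effective horizon $H=1/(1-\gamma)$. It has $n=m+p$ signals $r_k:\mathcal S\times\mathcal A\to[0,1]$, where $m,p\ge1$. The first $m$ are objectives, indexed by $i$, with targets $b_i>0$. The other $p$ are costs, indexed by $j$, with limits $c_j>0$.

Let $V_k^\pi(s)$ be the discounted value of $r_k$, and put $f_k(\pi)=\mathbb E_\rho V_k^\pi$ and $c=\min_jc_j$. A policy is *safe* if $f_j(\pi)\le c_j$ for all $j$. Policies may be randomized and history-dependent. Every such policy has the same discounted occupancy measure, and hence the same values, as a stationary one [24].

**Definition 3.1.** A policy is an *$\epsilon$-solution* if $f_i(\pi)\ge(1-\epsilon)b_i$ for all $i$ and $f_j(\pi)\le(1+\epsilon)c_j$ for all $j$.

### 3.2 Audits and Fallback Policies

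**Definition 3.2.** A *violation-driven method* knows the dynamics, objectives, targets and limits, but not the cost functions. In each round it submits a policy $\pi$ to an *audit*. The audit reports the cost function of every constraint with $f_j(\pi)>c_j$.

With exact evaluation, CRPO and CR-MOPO are violation-driven and use one audit per iteration. So is projected primal-dual NPG with multipliers initialized at zero.

**Definition 3.3.** A *fallback with recovery ratio $\kappa$* is a stationary policy $\pi^{\rm fb}$ such that $V_j^{\pi^{\rm fb}}(s)\le\kappa c_j$ for all $s$ and $j$. The method knows $\pi^{\rm fb}$ and $\kappa$.

The fallback need not earn any reward. A known zero-cost action in every state gives $\kappa=0$. Every stationary policy qualifies with $\kappa=H/c$, so we always take $\kappa\le H/c$.

### 3.3 Normalization

Fix $\epsilon\in(0,1/20]$ and set
$$W_c=\max\{2,H/c\},\qquad W=\max\{W_c,\ \max_iH/b_i\},\qquad L=\lceil H\ln(W/\epsilon)\rceil .$$
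For $0\le h<L$, let $\hat r_{i,h}=\gamma^hr_i/b_i$ and $\hat r_{j,h}=\gamma^hr_j/c_j$. For a trajectory $\tau$ of length $L$, define
$$Z_k(\tau)=\sum_{h<L}\hat r_{k,h}(s_h,a_h),\qquad g_k(\pi)=\mathbb E_\pi Z_k .$$
Then $Z_i\le W$ and $Z_j\le W_c$. Times $h\ge L$ contribute at most $\gamma^LW\le\epsilon$ to any normalized value. A policy specified for $L$ steps follows the fallback afterwards. If its audit does not report $j$, then $g_j\le1$.

A *pass* consists of $L$ Bellman-type backups for one scalar reward and a forward evaluation of the resulting policy. Each backup is parallel over states. Arithmetic is exact. The notation $\widetilde O$ hides polynomials in $\log(n|\mathcal A|W/\epsilon)$.

## 4 Constraint Rectification with Relative Accuracy

### 4.1 Balanced Projection

The first method repairs all reported constraints while disturbing each objective as little as possible on that objective's own scale.

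For a set $J$ of constraints, let $\mathcal K(J)$ be the polytope of tuples $z=(z_0,z_1,\dots,z_m)$ of measures on trajectories such that $z_0$ is the law of a policy and
$$0\le z_i\le z_0Z_i,\qquad \sum_\tau z_i(\tau)=1-\epsilon,\qquad g_j(z_0)\le1\quad(j\in J).$$
Thus $z_i$ records where objective $i$ earns its target.

Let $\mu$ be the law of the uniform policy. We work on its support, which contains the support of every policy. Put $\nu=\mu/W$, and for measures of equal mass define
$$D(y\|y')=\sum_\tau(y+\nu)\ln\frac{y+\nu}{y'+\nu}.$$
Finally, let $\Lambda=2\ln(1+W^2|\mathcal A|^L)$ and $B=4\Lambda\ln(2m+2)=\widetilde O(H)$.

**Algorithm 1: Balanced projection.** Choose any $z^0\in\mathcal K(\emptyset)$ and set $u^0_0=\dots=u^0_m=1$. For $t=0,\dots,T-1$:

1. Audit $z_0^t$. Let $J_t$ contain all constraints reported so far.
2. Let $z^{t+1}$ minimize $\sum_{k=0}^mu_k^tD(z_k\|z_k^t)$ over $\mathcal K(J_t)$.
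3. Set $\delta_k^t=D(z_k^{t+1}\|z_k^t)$ and $u_k^{t+1}=u_k^t\big(1+\delta_k^t/(2\Lambda)\big)$.

The output is one iterate, a mixture of iterates, or a mixture of overlaps of consecutive iterates completed by the fallback. Appendix A.1 defines these three rules. Step 2 is a convex program over trajectories, and we do not claim that it is efficient.

### 4.2 Scale-Free Rectification

The second method uses only passes. A *sub-policy* has $\sigma_h(a|s)\ge0$ and $\sum_a\sigma_h(a|s)\le1$. With the remaining probability it hands control permanently to the fallback. Its *flow* is $x_h(s,a)=d_h(s)\sigma_h(a|s)$, where
$$d_0=\rho,\qquad d_{h+1}(s')=\sum_{s,a}x_h(s,a)P(s'|s,a).$$
Flows are exactly the nonnegative vectors with $\sum_ax_h(s,a)\le d_h(s)$, so they form a convex set containing $0$. Write $g_k(x)=\sum_{h,s,a}x_h(s,a)\hat r_{k,h}(s,a)$. We identify a flow with the policy obtained by completing it with the fallback.

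For objective weights and constraint prices $w=(u,v)\ge0$, define
$$\mathcal L_w(x)=\sum_iu_ig_i(x)-\sum_jv_jg_j(x),\qquad \beta(w)=(1-2\epsilon)\|u\|_1-\|v\|_1 .$$
Let $\alpha=\lceil L\ln|\mathcal A|/\epsilon\rceil$. Starting from $V_L^w=0$, and reading $0/0$ as $0$, compute
$$Q_h^w=\sum_iu_i\hat r_{i,h}-\sum_jv_j\hat r_{j,h}+PV_{h+1}^w,$$
$$V_h^w(s)=\Big(\frac1{|\mathcal A|}\sum_a[Q_h^w(s,a)]_+^\alpha\Big)^{1/\alpha},\qquad \sigma_h^w(a|s)=\frac1{|\mathcal A|}\Big(\frac{[Q_h^w(s,a)]_+}{V_h^w(s)}\Big)^{\alpha-1}.$$
Let $x^w$ be the flow of $\sigma^w$, and let $\Phi(w)=\mathbb E_\rho V_0^w$. The power mean smooths each state in proportion to its own value.

Write $w\succeq w'$ if $u\ge u'$ and $v\le v'$. The *persistent flow* $x^{w,w'}$ is the flow of
$$\sigma_h^{w,w'}(a|s)=\frac1{|\mathcal A|}\Big(\frac{[Q_h^{w'}(s,a)]_+}{V_h^w(s)}\Big)^{\alpha-1}.$$
The remaining parameters are
$$\delta=\frac\epsilon{\alpha L},\quad \ell=\lfloor\log_2n\rfloor+2,\quad N=\ell\Big\lceil\frac{2\ln(W/\epsilon)}\delta\Big\rceil,\quad K=\frac{4N}\epsilon,\quad U=K^2\delta\ge1 .$$

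**Subroutine Rectify$(w)$.** If $\beta(w)\le2\epsilon$, return $0$. Otherwise set $w^0=w$, and for $l=0,\dots,N$:

1. Compute and audit $x^l=x^{w^l}$. Let $G_l=\sum_iu_i^lg_i(x^l)$.
2. Call signal $k$ *overloaded* if $g_k(x^l)>KG_l$.
3. Set $u_i^{l+1}=0$ for overloaded objectives, and $u_i^{l+1}=(1-1/K)u_i^l$ for the others.
4. Set $v_j^{l+1}=2v_j^l+1/(Kn)$ for overloaded constraints, and keep the other prices.

Find $l_0\in\{0,\ell,\dots,N-\ell\}$ such that $w'=w^{l_0+\ell}$ satisfies $\Phi(w^{l_0})\le(1+\delta)\Phi(w')$. Return $x^{w^{l_0},w'}/\max\{1,\Phi(w')\}$.

**Algorithm 2: Scale-free rectification.** Start with the uniform distribution $\lambda$ on the signals. Repeat the following $T=\lceil U\ln(2n)/\epsilon^2\rceil$ times:

1. Let $J$ be the constraints reported before this iteration. Obtain $w$ from $\lambda$ by zeroing the other constraints.
2. Compute and audit $x=\mathrm{Rectify}(w)$.
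3. Set $y_i=\min\{g_i(x),U\}$. Set $y_j=g_j(x)$ for $j\in J$, and $y_j=1$ otherwise.
4. With $e_i=y_i-(1-2\epsilon)$ and $e_j=1-y_j$, update $\lambda_k\propto\lambda_k(1-\epsilon e_k/U)$.

Output the average of the flows $x$, divided by $1+7\epsilon$.

If $\kappa>0$, first add one objective with $\hat r_{L-1}\equiv1$ and $\hat r_h\equiv0$ for $h<L-1$. It measures the probability of completing $L$ steps without a handover. Also replace $\epsilon$ by $\epsilon/(1+\kappa)$ everywhere, including in $L$.

### 4.3 Optimistic Rectification

The third method makes no use of $\kappa$. Replace objective $i$ by the known cost $1-r_i/2$ with limit $H-b_i/2$. For attainable targets this limit is at least $H/2$. All $n$ signals are now costs, with $Z_k\le W_c$.

For a Markov policy $\pi$ and losses $C_h$, the *implicit NPG step* is the KL-proximal step that [4] approximates. With $V_L=0$, it is
$$Q_h=C_h+PV_{h+1},\qquad V_h=-\frac1\eta\ln\sum_a\pi_he^{-\eta Q_h},\qquad \pi'_h=\pi_he^{-\eta(Q_h-V_h)}.$$
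Let $\mathrm{KL}$ denote divergence between trajectory laws, and set
$$D_0=L\ln|\mathcal A|,\quad T=\Big\lceil\frac{10\sqrt{W_cD_0}\,\ln(2n)}{\epsilon^3}\Big\rceil,\quad \eta=\frac{D_0}{\epsilon T},\quad \vartheta=\frac{\ln(2n)}{\epsilon T},\quad \bar\delta=\frac{2D_0}{\epsilon^2T}.$$

**Algorithm 3: Optimistic rectification.** Start with the uniform policy $\pi^0$ and $S=0\in\mathbb R^n$. For $t=0,\dots,T-1$:

1. Audit $\pi^t$. Let $y_k^t(\cdot)=g_k(\cdot)$ for every signal now known, and $y_k^t\equiv1$ for the others.
2. Form the distribution $\lambda_k^t\propto\exp\big(\vartheta(S_k+y_k^t(\pi^t))\big)$.
3. Obtain $\pi^{t+1}$ by an implicit NPG step with $C_h=\sum_{k\text{ known}}\lambda_k^t\hat r_{k,h}$.
4. If $\mathrm{KL}(\pi^{t+1}\|\pi^t)\le\bar\delta$ and $\|y^t(\pi^t)\|_\infty\le8T$, mark $\pi^{t+1}$ as *accepted* and add $y^t(\pi^{t+1})$ to $S$.

The iteration continues from $\pi^{t+1}$ whether or not it is accepted. Output the uniform mixture of the accepted policies.

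### 4.4 Comparison with CR-MOPO

CR-MOPO rectifies one constraint at a time, which can be slow even when $\kappa=0$. Take $p$ equally likely initial states, each with two actions leading to an absorbing state. Let the rewards be constant. Constraint $j$ charges $1$ for the first action in state $j$ and has limit $c=1/(8p)$.

The uniform policy costs $4c$ on every constraint. With exact evaluation, tabular CR-MOPO changes state $j$ only when it rectifies constraint $j$. From the uniform policy, it therefore needs at least $1/(8c)$ steps to bring all costs below $2c$. At fixed discount and accuracy, Algorithm 2 needs only $\operatorname{polylog}(1/c)$ passes.

## 5 Theoretical Analysis

We need no Slater condition, ergodicity or distribution mismatch bound.

**Assumption 5.1.** Some safe policy $\pi^*$ satisfies $f_i(\pi^*)\ge b_i$ for all $i$.

Any point of the safe Pareto frontier with positive coordinates can serve as the target vector. The theorems below are proved in Appendix A.

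**Theorem 5.2 (Upper bound).** Under Assumption 5.1, Algorithm 1 finds a $4\epsilon$-solution with at most
$$\min\Big\{p,\ \Big\lceil\frac{2B(1+\kappa)}{\epsilon^2}\Big\rceil,\ \Big\lceil\frac{\sqrt{8BW_c}}\epsilon\Big\rceil\Big\}$$
audits, where $B=\widetilde O(H)$ and $W_c=\max\{2,H/c\}$.

For the lower bound we allow stronger feedback. For $\Gamma\ge1$, a *$\Gamma$-audit* reports every constraint with $f_j(\pi)>c_j/\Gamma$.

**Theorem 5.3 (Lower bound).** Let $\Gamma\ge1$, let $R\ge1$ be a power of two, and suppose
$$R\le\min\Big\{p-1,\ \frac\kappa{24},\ \frac1{5\sqrt c}\Big\},\qquad H\ge\log_2(1/c).$$
For every randomized method using fewer than $R$ $\Gamma$-audits, there is an instance on which its output has some cost above $2c$ with probability at least $3/4$. The instance satisfies Assumption 5.1. It has $p$ constraints with limit $c$, a fallback with recovery ratio $\kappa$, and $\operatorname{poly}(\Gamma/c)$ states and actions.

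For $\Gamma=1$, the hard instances have $m=2$, $b_i=1$ and $|\mathcal A|\le c^{-2}$. Combining the two theorems gives the following.

**Corollary 5.4.** Fix $\epsilon$. Consider instances satisfying Assumption 5.1 with $H=\log_2(1/c)$ and $m,|\mathcal A|,1/b_i\le c^{-2}$. If $R^*=\min\{p,1+\kappa,c^{-1/2}\}\ge25$, the minimax number of audits for a $4\epsilon$-solution lies between $R^*/50$ and $R^*\operatorname{polylog}(1/c)$.

When constraints are numerous, a zero-cost fallback therefore reduces the number of rounds exponentially.

The lower bound also gives one sense in which it pays to attend to costs before they are violated, as the soft variant CR-MOPO-S of [1] does. A method given the cost functions in advance solves the hard instance in one pass, by minimizing their sum.

The next two theorems bound computation as well as audits.

**Theorem 5.5 (Scale-free optimization).** Under Assumption 5.1, Algorithm 2 returns a $14\epsilon$-solution after
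$$\widetilde O\big(H^4(1+\kappa)^8/\epsilon^8\big)$$
passes and audits. If $\kappa=0$, the output is exactly safe.

**Theorem 5.6 (No fallback).** Under Assumption 5.1, Algorithm 3 uses $\widetilde O(\sqrt{HW_c}/\epsilon^3)$ passes and audits, which is $\widetilde O\big(H/(\epsilon^3\sqrt c)\big)$ for $c\le1$. Its output satisfies
$$f_j\le(1+11\epsilon)c_j\quad\text{for all }j,\qquad f_i\ge b_i-22\epsilon H\quad\text{for all }i.$$

Preferences can replace targets. For $\xi\in\mathbb R^m_{>0}$, let $\theta^*=\max_{\pi\text{ safe}}\min_i\xi_if_i(\pi)$.

**Corollary 5.7.** Suppose $\kappa=0$ and bounds $0<\theta_0\le\theta^*\le\theta_1$ are known. Then $O(1+\epsilon^{-1}\log(\theta_1/\theta_0))$ runs of Algorithm 2 yield a safe policy with $\min_i\xi_if_i\ge(1-15\epsilon)\theta^*$. No safe policy improves all its objectives by a factor greater than $1/(1-15\epsilon)$.

*Proof.* Use the targets $b_i=\theta/\xi_i$ for each $\theta=\theta_0(1+\epsilon)^l\le\theta_1$. Discard runs that fail or whose output is reported unsafe, and keep the best remaining output. One grid point lies in $[\theta^*/(1+\epsilon),\theta^*]$, and Theorem 5.5 applies to it. The last claim follows from the definition of $\theta^*$. ∎

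## 6 Conclusion

With a known model and exact audits, balancing many objectives of different scales costs only logarithmic factors in rounds. The cost of safety is governed by the smallest of the number of constraints, the recovery ratio and the inverse square root of the limit.

These results concern the output policy. They give no sample complexity bounds or safety during learning, and the lower bound does not apply to methods that know the costs in advance. We have not optimized the exponents in Theorem 5.5. We leave open whether a number of passes linear in $1+\kappa$ suffices.

# Appendix

## A Proof

Take $\pi^*$ stationary. By truncation, $g_i(\pi^*)\ge1-\epsilon$ and $g_j(\pi^*)\le1$. We use the inequality
$$(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b,\tag{1}$$
which follows from $\ln\sqrt{b/a}\le\sqrt{b/a}-1$.

### A.1 Balanced Projection

**Lemma A.1 (Excess mass).** For nonnegative measures $y,y'$ of equal mass,
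$$\sum_\tau[y-(1+\epsilon)y']_+\le\frac2\epsilon D(y\|y')+\frac\epsilon W.$$

*Proof.* Put $a=y+\nu$ and $b=y'+\nu$. Young's inequality gives $a\le(1+\epsilon)b+(1+1/\epsilon)(\sqrt a-\sqrt b)^2$. Hence
$$y-(1+\epsilon)y'\le\frac2\epsilon(\sqrt a-\sqrt b)^2+\epsilon\nu .$$
Take positive parts, sum over $\tau$ and apply (1). ∎

**Lemma A.2 (Every objective moves little).** In Algorithm 1, $\sum_t\delta_k^t\le B$ for each $k=0,\dots,m$.

*Proof.* Every policy law is at most $|\mathcal A|^L\mu$. Each component of a point of $\mathcal K(\emptyset)$ is therefore at most $W|\mathcal A|^L\mu$ and has mass at most $1$. So all divergences below lie in $[0,\Lambda]$.

Let $z_0^*$ be the law of $\pi^*$, and let $z_i^*=(1-\epsilon)z_0^*Z_i/g_i(\pi^*)$. Then $z^*\in\mathcal K(J)$ for every $J$. Write $D_k^t=D(z_k^*\|z_k^t)$.

Since the masses are fixed, $D$ is the Bregman divergence of $\sum_\tau(y+\nu)\ln(y+\nu)$. First-order optimality in Step 2 gives
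$$\sum_ku_k^t(D_k^{t+1}+\delta_k^t)\le\sum_ku_k^tD_k^t .$$
Define $\Psi_t=\sum_ku_k^t(\Lambda+D_k^t)$. Because $\Lambda+D_k^{t+1}\le2\Lambda$, Step 3 gives
$$\Psi_{t+1}\le\sum_ku_k^t(\Lambda+D_k^{t+1}+\delta_k^t)\le\Psi_t .$$
Thus $\Lambda u_k^T\le\Psi_0\le2\Lambda(m+1)$. Using $\ln(1+x)\ge x/2$ on $[0,1]$, we obtain
$$\sum_t\frac{\delta_k^t}{4\Lambda}\le\ln u_k^T\le\ln(2m+2).\qquad∎$$

**Proof of Theorem 5.2.** Let $E_k^t=\sum_\tau[z_k^{t+1}-(1+\epsilon)z_k^t]_+$. Every iterate has $g_i(z_0^t)\ge1-\epsilon$. We give one output rule for each term of the minimum.

*One iterate.* If an audit reports nothing new, the audited iterate has $g_j\le1$ for all $j$. Otherwise all constraints are known after $p$ audits, and the next iterate has this property. In either case we obtain an $\epsilon$-solution.

*Overlaps.* Let $T=\lceil2B(1+\kappa)/\epsilon^2\rceil$. Fix $t$. For each trajectory prefix $\omega$ ending in an action, set
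$$q(\omega)=\min\{z_0^{t+1}(\omega),\ (1+\epsilon)z_0^t(\omega)\},\qquad q(\emptyset)=1 .$$
Let $P(s|\omega)$ be the law of the next state, which is $\rho$ for the empty prefix. A sum of minima is at most the minimum of the sums, so
$$\sum_aq(\omega,s,a)\le q(\omega)P(s|\omega).$$
We can therefore define a policy that plays $a$ with probability $q(\omega,s,a)/(q(\omega)P(s|\omega))$ and otherwise hands over to the fallback. It generates $\omega$ without a handover with probability $q(\omega)$. Its probability of handing over before time $L$ is $E_0^t$.

For each $j$, either $j\in J_t$ and $g_j(z_0^{t+1})\le1$, or $j\notin J_t$ and $g_j(z_0^t)\le1$. The normalized cost before the handover is thus at most $1+\epsilon$. Adding the fallback and the tail gives
$$f_j/c_j\le1+2\epsilon+\kappa E_0^t .$$
For objective $i$,
$$f_i/b_i\ge\sum_\tau qZ_i\ge\sum_\tau\min\{z_i^{t+1},(1+\epsilon)z_i^t\}=1-\epsilon-E_i^t .$$
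By Lemmas A.1 and A.2,
$$\frac1T\sum_tE_k^t\le\frac\epsilon{1+\kappa}+\frac\epsilon W .$$
Since $\kappa\le W$, the uniform mixture of these $T$ policies is a $4\epsilon$-solution.

*Mixture of iterates.* Let $T=\lceil\sqrt{8BW_c}/\epsilon\rceil\ge4$. By Lemma A.2, at least $T/2$ indices satisfy $\delta_0^t\le2B/T$. Mix the corresponding policies $z_0^{t+1}$ uniformly.

For a fixed $j$, at most one iterate has $g_j>1$, because all later iterates enforce $j$. If this iterate belongs to the mixture, its predecessor has $g_j\le1$. Lemma A.1 then bounds its cost by
$$1+\epsilon+W_cE_0^t\le1+2\epsilon+\frac{4BW_c}{\epsilon T}.$$
The mixture therefore has
$$g_j\le1+\frac{4\epsilon}T+\frac{8BW_c}{\epsilon T^2}\le1+2\epsilon .$$
The tail adds at most $\epsilon$. ∎

### A.2 The Lower Bound

**Proof of Theorem 5.3.** Write $R=2^k$ and $M=\lceil8R^2\Gamma/c\rceil$. Since $k+1\le\frac12\log_2(1/c)$, we have $\gamma^{k+1}\ge1-(k+1)/H\ge1/2$.

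*Dynamics.* The actions are the symbols $1,\dots,M$ and a quit action $\bot$. Quitting leads to a cost-free absorbing state. Apart from that state and the start state, a state is a dyadic subinterval of $[0,R]$ with a symbol attached to each endpoint.

At time $0$, the agent chooses a symbol for the endpoint $R$ and moves to $[0,R]$. The endpoint $0$ carries the symbol $1$. At times $1,\dots,k$, the agent chooses a symbol for the midpoint, and the environment keeps a uniformly random half of the interval. At time $k+1$, the interval is some $[t-1,t]$, and every action leads to the absorbing state.

There are at most $2RM^2+2$ states. There are two objectives, each with constant reward $1$ and target $1$.

*Costs.* Let $\zeta_0=1$, and let $\zeta_1,\dots,\zeta_R$ be independent uniform symbols. The symbol at a point $t$ is *correct* if it equals $\zeta_t$. An interval is *broken* if its left symbol is correct and its right symbol is not.

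- For $1\le t\le R$, constraint $t$ charges $1$ for any action other than $\bot$ at a broken interval $[t-1,t]$.
- Constraint $0$ charges $24Rc\le1$ for quitting from a non-absorbing state.
- Any remaining constraints have zero cost.

Always choosing the correct symbol has zero cost, so Assumption 5.1 holds. Always quitting is a fallback with recovery ratio $24R\le\kappa$.

*Each audit reveals at most one new symbol.* Fix the method's random bits. Consider a *censored run* in which the $l$-th audit withholds constraints $l+1,\dots,R$. In this run, the $l$-th audited policy depends only on $\zeta_1,\dots,\zeta_{l-1}$.

For $t>l$, the symbol $\zeta_{t-1}$ is independent of that policy. Constraint $t$ is charged only if the agent guesses this symbol, so $\mathbb E_\zeta f_t\le1/M$. By Markov's inequality and a union bound, the probability that any report is actually withheld is at most
$$R^2\,\frac\Gamma{cM}\le\frac18 .$$
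Outside this event, the true and censored runs coincide.

*The output is unsafe.* The censored output $\pi$ is independent of $\zeta_R$. Let $\tilde\pi$ follow $\pi$ until it would quit, and play the symbol $1$ from then on. The probability that the first symbol of $\tilde\pi$ is correct has mean $1/M$ over $\zeta$. It is therefore at most $1/2$, except on an event of probability at most $2/M\le1/8$.

Fix $\zeta$ outside both exceptional events. Whatever symbol is placed at the midpoint of a broken interval, exactly one half is broken. So $\tilde\pi$ ends at a broken interval with probability at least $1/(2R)$.

Suppose $f_0(\pi)\le2c$. Then $\pi$ quits with probability at most $4c/(24Rc)=1/(6R)$. It is therefore charged by one of the constraints $1,\dots,R$ with probability at least $1/(3R)$. Consequently
$$\max_{1\le t\le R}f_t(\pi)\ge\frac{\gamma^{k+1}}{3R^2}\ge\frac1{6R^2}\ge\frac{25c}6>2c .$$
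The method thus fails with probability at least $3/4$ over $\zeta$ and its own random bits. By averaging, the same holds for some fixed $\zeta$. ∎

### A.3 Scale-Free Rectification

Let
$$\mathcal B=\{\sigma\in\mathbb R_{\ge0}^{\mathcal A}:\ \|\sigma\|_{\alpha/(\alpha-1)}\le|\mathcal A|^{-1/\alpha}\}.$$
By Hölder's inequality, its elements have mass at most $1$, and
$$V_h^w(s)=\max_{\sigma\in\mathcal B}\langle\sigma,Q_h^w(s,\cdot)\rangle,$$
with maximizer $\sigma_h^w(\cdot|s)$. Backward induction shows that $\Phi(w)$ is the maximum of $\mathcal L_w$ over sub-policies with rows in $\mathcal B$, attained by $x^w$.

The rows of $|\mathcal A|^{-1/\alpha}\pi^*$ lie in $\mathcal B$. Its flow is between $e^{-\epsilon}$ and $1$ times the flow of $\pi^*$, so it has $g_i\ge1-2\epsilon$ and $g_j\le1$. Therefore, for all $w,w'\ge0$,
$$\Phi(w)=\mathcal L_w(x^w)\ge\mathcal L_w(x^{w'}),\qquad \Phi(w)\ge\beta(w).\tag{2}$$

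**Lemma A.3 (Persistence).** Let $w\succeq w'$. Then $x^{w,w'}\le x^{\tilde w}$ whenever $w\succeq\tilde w\succeq w'$, and
$$\mathcal L_{w'}(x^{w,w'})\ge\Phi(w')-\alpha L\big(\Phi(w)-\Phi(w')\big).$$

*Proof.* The recursion is monotone, so $Q^{\tilde w}\ge Q^{w'}$ and $V^{\tilde w}\le V^w$. This gives $\sigma^{w,w'}\le\sigma^{\tilde w}$. (Where $V^{\tilde w}=0$, both rows vanish.) Flows are monotone in the sub-policy, which proves the first claim.

Use unprimed symbols for $w$ and primed symbols for $w'$. Write $\underline\sigma=\sigma^{w,w'}$, let $d_h$ be its state measures, and put
$$\Delta_h=\sum_sd_h(s)\big(V_h(s)-V_h'(s)\big).$$
At every state,
$$V_h-V_h'\ge\langle\sigma_h',Q_h-Q_h'\rangle\ge\langle\underline\sigma_h,P(V_{h+1}-V_{h+1}')\rangle .$$
Hence $\Delta_{h+1}\le\Delta_h\le\Delta_0=\Phi(w)-\Phi(w')$.

Bernoulli's inequality gives
$$\langle\underline\sigma_h,Q_h'\rangle=V_h\,(V_h'/V_h)^\alpha\ge V_h'-(\alpha-1)(V_h-V_h').$$
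Substituting this into the Bellman equation for $w'$ and telescoping,
$$\mathcal L_{w'}(x^{w,w'})=\sum_{h<L}\Big(\sum_sd_h\langle\underline\sigma_h,Q_h'\rangle-\sum_sd_{h+1}V_{h+1}'\Big)\ge\Phi(w')-(\alpha-1)\sum_{h<L}\Delta_h.\qquad∎$$

**Lemma A.4 (A bounded response).** If $w\ge0$ and $\|w\|_1\le1$, then Rectify$(w)$ returns a flow $x$ with $g_j(x)\le U$ for every constraint $j$, and
$$\sum_iu_i\min\{g_i(x),U\}-\sum_jv_jg_j(x)\ge\beta(w)-2\epsilon .$$
If $v$ is supported on reported constraints, the subroutine uses only reported cost functions.

*Proof.* The case $\beta(w)\le2\epsilon$ is immediate. Otherwise write $\Phi_l=\Phi(w^l)$. Since $w^l\succeq w^{l+1}$, this sequence is nonincreasing.

*The weights drift little.* We show by induction that $\|w^l-w\|_1\le4l/K\le\epsilon$ for $l\le N$. If this holds at $l$, then (2) gives
$$G_l\ge\Phi_l\ge\beta(w)-\epsilon>\epsilon,\qquad \sum_jv_j^lg_j(x^l)=G_l-\Phi_l\le G_l .$$
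So the overloaded objectives have total weight at most $1/K$, and the overloaded constraints have total price at most $1/K$. Zeroing, shrinking, doubling and adding $1/(Kn)$ each change $w^l$ by at most $1/K$ in $\ell_1$. This completes the induction.

An overloaded constraint has $g_j(x^l)>K\epsilon>1$, so the audit reports it. This proves the last claim of the lemma.

*Each constraint is rarely overloaded.* After $q$ overloads, its price is at least $(2^q-1)/(Kn)$. Another overload requires a price below $1/K$, and hence $2^q\le n$. So each constraint is overloaded at most $\ell-1$ times.

*A stable block exists.* We have $\Phi_0\le W$, $\Phi_N>\epsilon$ and $(1+\delta)^{N/\ell}\ge W/\epsilon$. Thus the required $l_0$ exists. Write $\Phi'=\Phi(w')$ and $\underline x=x^{w^{l_0},w'}$. Lemma A.3 gives
$$\mathcal L_{w'}(\underline x)\ge(1-\epsilon)\Phi'.$$

*The persistent flow has small loads.* For $l_0<l\le l_0+\ell$, (2) and $u^{l-1}-u^l\ge u^l/K$ give
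$$\delta\Phi'\ge\Phi_{l-1}-\Phi_l\ge\mathcal L_{w^{l-1}}(x^l)-\mathcal L_{w^l}(x^l)\ge G_l/K .$$
If signal $k$ is not overloaded at one of these $\ell$ indices, Lemma A.3 yields
$$g_k(\underline x)\le g_k(x^l)\le KG_l\le U\Phi'.$$
This applies to every constraint. It also applies to every objective with $u_i'>0$, since such an objective was not overloaded at $l_0+1$.

After division by $\max\{1,\Phi'\}$, all these loads are at most $U$. Since $u\ge u'$ and $v\le v'$, the left side of the claimed inequality is at least
$$\mathcal L_{w'}(x)\ge(1-\epsilon)\min\{1,\Phi'\}\ge(1-\epsilon)(\beta(w)-\epsilon)\ge\beta(w)-2\epsilon.\qquad∎$$

**Proof of Theorem 5.5.** By Lemma A.4, each iteration has $|e_k|\le U$ and $\langle\lambda,e\rangle\ge-2\epsilon$. Put $\eta=\epsilon/U$. The total unnormalized weight grows by a factor of at most $\exp(2\epsilon\eta)$ per iteration. So for every $k$,
$$\prod_t(1-\eta e_k^t)\le n\exp(2\epsilon\eta T).$$
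Take logarithms, and use $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$. Also note that $\eta e_k^2\le\epsilon|e_k|\le\epsilon(y_k+1)$. With bars denoting time averages, we obtain
$$\bar e_k+\epsilon(\bar y_k+1)\ge-2\epsilon-\frac{\ln n}{\eta T}\ge-3\epsilon .$$
It follows that $\bar y_i\ge1-7\epsilon$ and $\bar y_j\le(1+4\epsilon)/(1-\epsilon)\le1+6\epsilon$.

We always have $g_i(x)\ge y_i$. The inequality $g_j(x)\le y_j$ can fail only when $j\notin J$ and $g_j(x)>1$. The audit then reports $j$, so this happens at most once. It adds at most $U/T\le\epsilon$ to the average. The output flow therefore satisfies
$$g_j\le1,\qquad g_i\ge\frac{1-7\epsilon}{1+7\epsilon}\ge1-14\epsilon .$$
If $\kappa=0$, the fallback adds no cost, and the output is safe.

If $\kappa>0$, the same argument applies with $\epsilon'=\epsilon/(1+\kappa)$. The added objective has value $1$ under $\pi^*$, so the output hands over before time $L$ with probability at most $14\epsilon'$. Its normalized costs are at most $1+14\kappa\epsilon'+\epsilon'\le1+14\epsilon$.

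Finally,
$$N=\widetilde O(H^2/\epsilon^2),\qquad U=\widetilde O(H^2/\epsilon^4),\qquad T=\widetilde O(H^2/\epsilon^6).$$
The algorithm uses $O(NT)$ passes and audits. Substituting $\epsilon'$ for $\epsilon$ gives the stated bound. ∎

### A.4 Optimistic Rectification

**Lemma A.5.** Let $\pi'$ be the implicit NPG step from $\pi$, and let $C(\cdot)$ denote the expected total loss. Then
$$\eta\big(C(\pi')-C(\pi^*)\big)+\mathrm{KL}(\pi'\|\pi)=\mathrm{KL}(\pi^*\|\pi)-\mathrm{KL}(\pi^*\|\pi').$$
Moreover, for every signal of Section 4.3,
$$\big|\sqrt{g_k(\pi')}-\sqrt{g_k(\pi)}\big|\le\sqrt{W_c\,\mathrm{KL}(\pi'\|\pi)} .$$

*Proof.* Sum $\ln(\pi_h'/\pi_h)=-\eta(Q_h-V_h)$ over $h$, and take the expectation under any policy $\tilde\pi$. The values telescope, giving
$$\mathrm{KL}(\tilde\pi\|\pi)-\mathrm{KL}(\tilde\pi\|\pi')=-\eta\big(C(\tilde\pi)-\mathbb E_\rho V_0\big).$$
Subtract the case $\tilde\pi=\pi'$ from the case $\tilde\pi=\pi^*$ to get the first claim.

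For the second, let $q,q'$ be the two trajectory laws. By the triangle inequality, the left side is at most $\|\sqrt{Z_k}(\sqrt{q'}-\sqrt q)\|_2$. Now use $Z_k\le W_c$ and (1). ∎

**Proof of Theorem 5.6.** Put $\phi_t=\langle\lambda^t,y^t(\pi^{t+1})\rangle\ge0$ and $\delta_t=\mathrm{KL}(\pi^{t+1}\|\pi^t)$. We have $y_k^t(\pi^*)\le1$ and $\mathrm{KL}(\pi^*\|\pi^0)\le D_0$. Summing the identity of Lemma A.5 gives
$$\sum_t\phi_t\le(1+\epsilon)T,\qquad \sum_t\delta_t\le2D_0/\epsilon.\tag{3}$$
Let $\omega=\sqrt{W_c\bar\delta}$. The choice of $T$ ensures
$$\omega\le\frac{\epsilon^2\sqrt T}{7\ln(2n)},\qquad T\ge\frac{10}{\epsilon^3}.$$

*Accepted rounds.* In an accepted round, Lemma A.5 gives
$$\|y^t(\pi^{t+1})-y^t(\pi^t)\|_\infty\le2\sqrt{8T}\,\omega+\omega^2\le\epsilon/\vartheta .$$
Let $F(S)=\vartheta^{-1}\ln\sum_ke^{\vartheta S_k}$, and let $S^+$ be the updated vector. The last bound implies $\nabla F(S^+)\le e^{2\epsilon}\lambda^t$ coordinatewise. By convexity,
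$$F(S^+)-F(S)\le\langle\nabla F(S^+),y^t(\pi^{t+1})\rangle\le e^{2\epsilon}\phi_t .$$
Since $F(0)\le\epsilon T$, (3) shows that throughout the run
$$\|S\|_\infty\le\epsilon T+e^{2\epsilon}(1+\epsilon)T\le(1+5\epsilon)T\le2T.\tag{4}$$

*Few rounds are rejected.* By (3), at most $\epsilon T$ rounds have $\delta_t>\bar\delta$. In any other rejected round, some $y_k^t(\pi^t)$ exceeds $8T$. By (4), the indices with $y_k^t(\pi^t)<4T$ then have total weight at most $ne^{-2\vartheta T}\le1/2$. All remaining indices satisfy
$$y_k^t(\pi^{t+1})\ge(2\sqrt T-\omega)^2\ge T .$$
So $\phi_t\ge T/2$, which by (3) happens at most twice. At least $(1-2\epsilon)T$ rounds are therefore accepted.

*The output.* In an accepted round, $g_k(\pi^{t+1})>y_k^t(\pi^{t+1})$ only if $k$ is still unknown and $g_k(\pi^{t+1})>1$. This happens at most once for each $k$. When it does, $g_k(\pi^t)\le1$, so $g_k(\pi^{t+1})\le(1+\omega)^2\le\epsilon T$. With (4), the mixture satisfies
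$$g_k\le\frac{1+6\epsilon}{1-2\epsilon}\le1+10\epsilon .$$
Adding the tail gives the factor $1+11\epsilon$. For a converted objective this reads $H-f_i/2\le(1+11\epsilon)(H-b_i/2)$, which implies $f_i\ge b_i-22\epsilon H$. Each of the $T$ rounds uses one pass and one audit. ∎
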